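# Network interference can remove the curse of dimensionality for modified treatment policies

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of a modified treatment policy on a network depends on two nuisance functions of a neighborhood summary: an outcome regression and a density ratio. Existing root-$n$ inference requires the product of their errors to be $o(n^{-1/2})$, which calls for smoothness that grows with the dimension. We show that interference itself can make this requirement unnecessary. Suppose that each unit's neighbors form two groups that are independent given unobserved variables, and that the summary reveals neither group. On networks of bounded degree, under positivity, the effect is then estimable at the root-$n$ rate in every fixed dimension. The outcome regression need only be bounded, and the exposure and covariate densities need only an arbitrarily small amount of smoothness. Any consistent regression, however slow, yields a normal limit and valid confidence intervals. The result covers nonlinear summaries and latent homophily, where we prove that the best rate for the density ratio can be arbitrarily close to $n^{-1/4}$. If $q_0$ further variables enter the outcome individually, their density needs smoothness above $q_0/2$, whatever the dimension of the summary. This threshold is sharp.

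## 1 Introduction

Many policy questions concern a continuous exposure that varied naturally across a population. How would the average outcome have differed had each unit's exposure been moved by a given rule? A **modified treatment policy** (MTP) formalizes such a rule (Díaz and van der Laan, 2012; Haneuse and Rotnitzky, 2013). On a network, moving one exposure also affects the neighbors' outcomes. Balkus, Delaney and Hejazi (2024) address this with the *induced* MTP, which applies the rule to every unit and then recomputes the neighborhood summaries on which outcomes depend.

Their estimator, like those of Ogburn et al. (2024) and Emmenegger et al. (2025), uses an outcome regression $m$ and a weight function $r$. Root-$n$ inference rests on the product-rate condition

$$
\|\hat m-m\|\,\|\hat r-r\|=o_P(n^{-1/2}). \tag{1}
$$

A summary contains an aggregate of every confounder, so its dimension is often large, and (1) then demands a great deal of smoothness. Balkus et al. list the estimation of $r$ in high dimension among the obstacles that remain.

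Without interference, this obstacle cannot be avoided. Over Hölder classes, root-$n$ estimation of a counterfactual mean requires the smoothness indices of the two nuisances to sum to at least half the covariate dimension (Robins et al., 2009). One would expect the same on a network, with the dimension of the summary in that role. We show otherwise. Coordinates that reach the outcome only after being mixed across neighbors do not count toward the threshold.

**Contributions.** First, we construct an estimator of the induced MTP mean that is root-$n$ consistent, uniformly over all bounded outcome regressions, in any fixed dimension and under any positive smoothness of the neighbors' densities (Theorem 1). Units may be heterogeneous and may share unobserved influences. Second, we show that an arbitrarily slow initial regression makes this estimator asymptotically equivalent to the one-step estimator that knows both nuisances. Third, we prove lower bounds (Theorem 2). The threshold for variables that enter the outcome individually is sharp, and some smoothness is necessary for the remaining variables. Neither nuisance is estimable fast enough for (1) to explain the result.

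**Outline.** Section 2 recalls induced MTPs and related work. Section 3 gives the model, the estimator and the main theorem. Section 4 states the lower bounds, and Section 5 discusses limitations. Proofs are in the Supplementary Material.

## 2 Background

We observe $n$ units on a known network. Unit $i$ has neighbors $F_i$, an outcome $Y_i$, and a vector $X_i=(A_i,L_i)\in[0,1]^D$ holding its exposure and covariates.

### 2.1 Induced Modified Treatment Policies

An MTP is a known map $d$ that replaces $A_j$ by $d(A_j,L_j)\in[0,1]$. Following van der Laan (2014) and Ogburn et al. (2024), the outcome $Y_i$ depends on the neighbors through a known summary, such as $\sum_{j\in F_i}(A_j,L_j)$. The induced MTP mean is the average expected outcome when this summary is computed from the modified exposures. Subtracting the average of the $Y_i$ gives the effect of the policy.

### 2.2 Root-n Estimation Beyond the Product Rate

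Condition (1) cannot be weakened if nothing is known about the nuisances beyond the accuracy of their estimators (Balakrishnan et al., 2023). It can be weakened under added structure. Hirshberg and Wager (2021) allow a rough weight function when the regression error lies in a Donsker class. Bradic et al. (2019), the closest work on this point, use approximate sparsity: sparsity of either nuisance suffices for a partially linear coefficient, and sparsity of the regression suffices for general linear functionals. Both papers concern independent observations and assume the required structure. Here the regression is unrestricted, and the structure is derived from the network.

A separate literature shows that the density of a function of several independent variables can be estimated at the parametric rate (Frees, 1994; Giné and Mason, 2007; Chesneau et al., 2013). That phenomenon motivated this paper, but it does not survive dependence between neighbors, as Theorem 2(b) shows.

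Our proofs borrow three ideas. We pair the trace norm with matrix concentration, as Koltchinskii et al. (2011) do. We impose uniform moment constraints in the manner of Candès and Tao (2007). We replace noisy data by a bounded function that a class of tests cannot distinguish from them, as in the dense models of Green and Tao (2008).

## 3 Methodology

Let $W_i=(V_i,\xi_i,\xi_i')\in[0,1]^{q_0}\times[0,1]^{q_1}\times[0,1]^{q_2}$ be a known function of the exposures and covariates of unit $i$ and its neighbors. Put $q=q_0+q_1+q_2$. The *blocks* $\xi_i$ and $\xi_i'$ describe two groups of neighbors; by default they list the $X_j$ in each group. The *private variables* $V_i$ enter the outcome individually. For a known Borel map $s$ into a Euclidean space,

$$
Y_i=f_Y(T_i,\varepsilon_i),\qquad T_i=\big(V_i,\;s(\xi_i,\xi_i')\big),\qquad |f_Y|\le 1. \tag{2}
$$

When $q_0=0$, the outcome depends on exposures and covariates only through the summary. When $V_i=X_i$, a unit's own variables also have a separate role.

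Write $W_i^d$ and $T_i^d$ for the same quantities computed from the modified exposures. Both are observed. The errors $\varepsilon_i$ have a common law, and $\varepsilon_i$ is independent of $(W_i,W_i^d)$. Put $O_i=(W_i,W_i^d,Y_i)$. For a known set $B$, the target is

$$
\psi_n=\frac1n\sum_{i=1}^n \mathbb E\big[f_Y(T_i^d,\varepsilon_i)\,1\{T_i^d\in B\}\big].
$$

Taking $B$ to be the whole space gives the induced MTP mean. A smaller $B$ gives a trimmed version for settings with limited overlap.

### 3.1 Identification

Let $(V,U,U')$ be uniform on $[0,1]^q$, and let $\nu$ be the law of $(V,s(U,U'))$. This is a known reference law. Fix a regular conditional distribution of $(U,U')$ given $s(U,U')$, and define

$$
(\Pi\pi)(v,z)=\mathbb E\big[\pi(v,U,U')\mid s(U,U')=z\big].
$$

If $W_i$ and $W_i^d$ have Lebesgue densities $\pi_i$ and $\pi_i^d$, then $T_i$ and $T_i^d$ have $\nu$-densities $p_i=\Pi\pi_i$ and $p_i^d=\Pi\pi_i^d$. Dropping the subscript $i$ denotes the average over units.

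We measure smoothness in the orthonormal tensor cosine basis $\{e_k\}$ of a unit cube, through

$$
\|u\|_\alpha^2=\sum_k(1+|k|^2)^\alpha\langle u,e_k\rangle^2 .
$$

For small $\alpha$, this norm is finite for Hölder functions, and for piecewise Hölder functions with jumps across Lipschitz surfaces. Fix constants $\Delta$, $M\ge2$, $\alpha>0$ and $\beta>q_0/2$.

**Assumption 1 (Local dependence).** There is a known graph on the units whose closed neighborhoods $G_i$ have at most $\Delta$ elements. Any two disjoint sets of units that are not joined by an edge have independent data.

This holds on a network of bounded degree when errors and unobserved influences are shared only within a bounded distance.

**Assumption 2 (Positivity).** All $\pi_i$ and $\pi_i^d$ are at most $M$, and $p\ge 1/M$ on $B$.

The lower bound concerns only the pooled law of the $T_i$. It holds on the whole space if $\pi\ge1/M$.

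**Assumption 3 (Latent independence).** For each $i$ there is a $\sigma$-field given which $V_i,\xi_i,\xi_i'$ are independent, with conditional densities $h,f,g$ satisfying

$$
\mathbb E\big(\|h\|_\beta\|f\|_\alpha\|g\|_\alpha\big)\le M .
$$

The same holds for $W_i^d$. If $q_0=0$, the factor $h$ is omitted.

The $\sigma$-field need not be observed or modeled, and the densities may differ across units. The index $\alpha$ may be arbitrarily small, however large $q_1$ and $q_2$ are.

**Assumption 4 (Summary anonymity).** Given $s(U,U')=z$, the conditional laws of $U$ and $U'$ have Lebesgue densities at most $\kappa_1(z)$ and $\kappa_2(z)$, respectively. With $\kappa=\kappa_1\kappa_2$,

$$
\nu\big(B\cap\{\kappa>x\}\big)\le M(\log x)^M/x\qquad\text{for all }x\ge e .
$$

This concerns only the known map $s$ and set $B$. It says that the summary reveals neither block. Sums and averages with fixed positive weights satisfy it on the whole space, for every division of the neighbors into two nonempty groups (Section S5).

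For nonlinear summaries, Assumption 4 is a two-sided version of the coarea condition of Balkus et al. Suppose that $s$ is smooth and that, in each block separately, its coarea factor is bounded below and its level sets have bounded Hausdorff measure. The coarea formula then bounds the Lebesgue densities of $s(x,U')$ and $s(U,y)$. By Bayes' rule, $\kappa$ is bounded wherever the Lebesgue density of $s(U,U')$ is bounded below.

Let $m(t)=\mathbb E f_Y(t,\varepsilon_i)$. By (2), $\mathbb E(Y_i\mid T_i)=m(T_i)$, and

$$
\psi_n=\int_B m\,p^d\,d\nu=\int m\,r\,p\,d\nu,\qquad r=1_B\,p^d/p .
$$

Nothing is assumed about $m$ beyond $|m|\le1$.

**Remark.** We define $r$ as a ratio of densities because the explicit coarea weight of Balkus et al. does not equal this ratio for every policy. Take two independent uniform exposures, their sum, and $d(a)=a+\tfrac12 \bmod 1$. The policy preserves the law, so $r=1$. Their weight is the ratio of two identically distributed, unequal values of the triangular density, so its mean exceeds one by Jensen's inequality.

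### 3.2 Settings Covered by the Model

**Example 1 (Latent homophily).** Suppose that the $X_j$ are independent given unobserved local influences, such as shared environments. Then the independence in Assumption 3 holds for any division of the neighbors, with $i\notin F_i$ if $V_i=X_i$.

**Example 2 (Exposures that depend on neighbors).** Let $q_0=0$, let the $L_j$ be independent, and draw the $A_j$ independently given the covariates, each depending on $L_j$ and on the covariates in $F_j$. Suppose that no network edge joins the two groups in $F_i$. This is automatic in a triangle-free network with $i\notin F_i$. The blocks are then independent given the covariates outside $F_i$.

**Example 3 (Unit-specific weights).** Let the summary be $\sum_j w_{ij}X_j$, with nonnegative weights summing to at most one. Take the blocks to be two partial sums and $s(x,y)=x+y\bmod 1$. Then $\kappa=1$ and $\nu$ is Lebesgue measure, so $B$ may be any region where the pooled density is bounded below.

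**Example 4 (Spillover effects).** Suppose that the $X_j$ are i.i.d., $i\notin F_i$, and the policy is applied only to a unit's neighbors. Then $X_i$ can be absorbed into $\varepsilon_i$. Hence $q_0=0$, even if the outcome depends arbitrarily on the unit's own exposure and covariates.

If the summary takes finitely many forms, such as one for each degree, our results can be applied to each subpopulation and added.

### 3.3 Nuisance Parameter Estimation

The idea is easiest to see for a sum. Given the latent variables, the Fourier coefficients of its density are products of two square-summable sequences, so they are absolutely summable. Averaging over the latent variables preserves this. Sample averages are uniformly accurate over an $\ell_1$ ball, up to logarithms, in any dimension. We can therefore adjust the regression until its error is nearly orthogonal to *every* plausible error in the densities. For a nonlinear summary, the trace norm takes the place of the $\ell_1$ norm.

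**Folds.** Give each unit independent uniform labels $c_j\in\{1,\dots,\Delta+1\}$ and $\ell_j\in\{1,2\}$. For each fold $b$ and $\ell\in\{1,2\}$, put

$$
S_{b,\ell}=\{j:\ c_j=b,\ \ell_{j'}=\ell\text{ for all }j'\in G_j\},\qquad
\mathbb P_\ell\,\phi=\frac1n\sum_{j\in S_{b,\ell}}w_j\,\phi(O_j),
$$

where $w_j=(\Delta+1)2^{|G_j|}$ is the inverse inclusion probability. Choose $b(i)$ uniformly among the values absent from $\{c_j:j\in G_i\}$, and let $I_b=\{i:b(i)=b\}$. Separating training units from the neighbors of evaluation units follows Emmenegger et al. (2025) and Yu et al. (2026). Using two training samples follows Newey and Robins (2018).

**Tuning.** Set

$$
R_0=\lfloor n^{1/(4q)}\rfloor,\quad R=\lceil e^{\log^2 n}\rceil,\quad \rho=e^{-\sqrt{\log n}},\quad \tau=(n\rho)^{-1/2},\quad B_n=B\cap\{\kappa\le n\}.
$$

None of these depends on $\alpha$ or $\beta$. Call a cosine polynomial *admissible* if all its frequencies satisfy $|k|_\infty<R$. Define

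$$
\mathcal A=\big\{\Pi(e_k\otimes u\otimes u'):\ |k|_\infty<R,\ \ u,u'\text{ admissible with unit }L^2\text{ norm}\big\}.
$$

Its convex hull $\mathcal H$ is symmetric, compact and finite-dimensional.

In each fold $b$, estimation proceeds as follows. All minimizers are chosen measurably.

1. **Pilot.** Compute $\tilde p=\Pi\sum_{|k|_\infty<R_0}\{\mathbb P_1 e_k(W)\}\,e_k$.

2. **Densities.** Let $\hat p$ minimize $\int_{B_n}u^2\,d\nu-2\,\mathbb P_1\{(1_{B_n}u)(T)\}$ over $u\in\tilde p+\rho\mathcal H$. Obtain $\hat p^d$ by repeating both steps with $(W^d,T^d)$.

3. **Ratio.** Put $\hat B=B_n\cap\{1/(2M)\le\hat p\le2M,\ |\hat p^d|\le2M\}$ and $\hat r=1_{\hat B}\,\hat p^d/\hat p$.

4. **Regression.** Fit any regression $\tilde m$ with values in $[-1,1]$ to the units with $c_j=b$. The choice $\tilde m=0$ is allowed. Let $\mathcal C$ be the set of functions $\mu$ that vanish outside $\hat B$, satisfy $|\mu|\le2M^2$, and obey
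$$
\Big|\int\omega\,a\,\mu\,d\nu-\mathbb P_2\Big\{\frac{1_{\hat B}\,\omega\,a}{\hat p}(T)\,Y\Big\}\Big|\le\tau
\quad\text{for all }a\in\mathcal A,\ \omega\in\{1,\hat r\}. \tag{3}
$$
Let $\hat m$ be the $L^2(\nu)$ projection of $\tilde m1_B$ onto the closed convex set $\mathcal C$. If $\mathcal C$ is empty, set $\hat m=0$.

### 3.4 Root-n Estimation

Using the nuisances from fold $b(i)$ for unit $i$, define the one-step estimator

$$
\hat\psi_n=\frac1n\sum_{i=1}^n\hat\phi_i,\qquad
\hat\phi_i=\hat m(T_i^d)+\hat r(T_i)\{Y_i-\hat m(T_i)\}.
$$

Its oracle counterpart has summands $\phi_i=(1_Bm)(T_i^d)+r(T_i)\{Y_i-m(T_i)\}$. Put $\sigma_n^2=n^{-1}\operatorname{Var}(\sum_i\phi_i)$. Let $\delta_n$ be the largest value of $\|(\tilde m-m)1_B\|_{L^2(\nu)}$ over the folds.

**Theorem 1.** *Under (2) and Assumptions 1–4,*

$$
\hat\psi_n-\psi_n=\frac1n\sum_{i=1}^n(\phi_i-\mathbb E\phi_i)+(\rho^{1/2}+\delta_n)\,O_P(n^{-1/2}). \tag{4}
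$$

*The bound is uniform over all networks, summaries, sets $B$ and data-generating laws that satisfy the assumptions with the same constants and dimensions. In particular:*

*(a) For every initial regression, including $\tilde m=0$, we have $\hat\psi_n-\psi_n=O_P(n^{-1/2})$ uniformly over the model.*

*(b) If $\delta_n\to0$ in probability, at any rate, and $\liminf\sigma_n>0$, then $\sqrt n(\hat\psi_n-\psi_n)/\sigma_n\rightsquigarrow N(0,1)$.*

The rate in (a) is optimal, since the model contains the problem of estimating a Bernoulli mean. The consistency in (b) asks for no smoothness. For a fixed summary and any fixed bounded $m$, it is achieved by a regressogram whose cells shrink slowly enough.

### 3.5 Variance Estimation

Define

$$
\hat\sigma_n^2=\frac1n\sum_i\sum_{j\in G_i}(\hat\phi_i-\hat\psi_n)(\hat\phi_j-\hat\psi_n),\qquad
\hat\sigma_{+}^2=\frac1n\sum_i|G_i|(\hat\phi_i-\hat\psi_n)^2 .
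$$

**Proposition 1.** *Under the conditions of Theorem 1(b), $\hat\sigma_+^2\ge\sigma_n^2-o_P(1)$. If the $T_i^d$ are identically distributed, then $\hat\sigma_n^2-\sigma_n^2=o_P(1)$.*

Wald intervals based on $\hat\sigma_+/\sqrt n$ are thus asymptotically conservative. In the identically distributed case, those based on $\hat\sigma_n/\sqrt n$ are asymptotically exact.

## 4 Results: Lower Bounds

The following bounds use the policy $d(a,l)=1-a$, take $B$ to be the whole space, and hold for $M$ sufficiently large. Infima are over all estimators. A *paired network* has $n$ even and consists of disjoint pairs. In it, $q_0=0$, and both members of a pair have the sum of their two vectors as summary.

**Theorem 2.**

*(a) The threshold for private variables is sharp. Let $V_i=X_i$ and $i\notin F_i$, so that $q_0=D$, and let the blocks list the neighbors' vectors. Fix any network and summary for which Assumptions 1 and 4 hold when units have i.i.d. vectors and errors. If $0<\alpha\le\beta<q_0/2$, then for some $c>0$ and all large $n$,*

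$$
\inf_{\hat\psi}\sup P\big(|\hat\psi-\psi_n|\ge c\,n^{-2\beta/(2\beta+q_0)}\big)\ge\tfrac14,
$$

*where the supremum is over laws satisfying (2) and Assumptions 1–3 with these indices. This rate is slower than $n^{-1/2}$.*

*(b) The density ratio is not root-$n$ estimable. On a paired network with $D\ge2$ and $0<\alpha\le1$, over the model of Theorem 1,*

$$
\inf_{\hat r}\sup\ \mathbb E\|\hat r-r\|_{L^2(\nu)}^2\ge c\,n^{-(D+4\alpha)/(2D+4\alpha)} .
$$

*(c) Some smoothness is necessary. On a paired network with $D=2$ and $\alpha=0$, for every even $n$,*

$$
\inf_{\hat\psi}\sup P\big(|\hat\psi-\psi_n|\ge\tfrac1{64}\big)\ge\tfrac12 .
$$

*This holds even if the $X_j$ are i.i.d.*

The proof of (a) uses outcomes that depend only on $V_i$. It therefore also applies without interference, and when two neighbors are copies of each other, so that their average is a single unit's vector. Thus the independence in Assumption 3 cannot simply be deleted. Without it, the threshold returns to half the dimension of the summary.

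In (b), the bound on the $L^2$ error has exponent tending to $1/4$ as $\alpha/D\to0$. An arbitrary bounded $m$ cannot be estimated at any uniform rate. Hence (1) cannot hold uniformly over the model, whichever learners are used, although Theorem 1(a) does. Part (c) is a network counterpart of the impossibility result of Robins and Ritov (1997).

## 5 Discussion

For an induced MTP, the smoothness threshold is set by the variables that enter the outcome individually. Variables that are mixed across two conditionally independent groups of neighbors need only some positive smoothness, in any dimension. In this respect, spillover effects can be easier to estimate than effects without interference.

The result has limits. Degrees are bounded, the summary is known, and the latent variables may make neighbors dependent but may not confound the outcome. The model does not contain every structural model of Balkus et al., and Theorem 2(a) shows that no result of this strength could. The case $\beta=q_0/2$ is open. We prove equivalence to the oracle one-step estimator, and make no claim of semiparametric efficiency.

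The theorem is also asymptotic in a fixed dimension. Its constants depend on that dimension, the remainder in (4) vanishes slowly, and the optimization problems have quasi-polynomial size. We report no numerical experiments. It remains open whether the same rate can be reached at a computational cost that is reasonable in high dimension.

---

# Supplementary Material

## S1 Proof preliminaries

Throughout Sections S1–S3, $C$ depends only on $\Delta,M,\alpha,\beta$ and the dimensions, and all stochastic orders are uniform over the model. We write $\|\cdot\|$ for the $L^2(\nu)$ norm and fix a fold $b$. "The labels" include the choices $b(i)$.

Because $\Pi$ is a conditional expectation, it is a contraction from $L^2([0,1]^q)$ to $L^2(\nu)$. Hence $\|a\|\le1$ for $a\in\mathcal A$. Also $0\le p_i,p_i^d\le M$. Assumption 4 gives

$$
\nu(B\setminus B_n)\le \frac{M\log^M n}{n},\qquad \int_{B_n}\kappa\,d\nu\le C\log^{M+1}n. \tag{S1}
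$$

We use the following consequence of Theorem I of Tropp (2016). If $N_j$ are independent, centered random matrices of size $d_1\times d_2$, then, for a universal constant $C$,

$$
\mathbb E\Big\|\sum_jN_j\Big\|_{\rm op}\le C\log(d_1+d_2)\Big(\sum_j\mathbb E\|N_j\|_{\rm op}^2\Big)^{1/2}. \tag{S2}
$$

**Lemma S1 (Folds).** *The sets $S_{b,1}$ and $S_{b,2}$ are disjoint and not joined by an edge. The same is true of $I_b$ and $\{j:c_j=b\}$. If $\gamma_j$ denotes either $w_j1\{j\in S_{b,\ell}\}$ or $(\Delta+1)1\{j\in I_b\}$, then*

$$
\mathbb E\Big\|\frac1n\sum_j\gamma_jp_j-p\Big\|^2\le \frac Cn,
$$

*and likewise for $p^d$.*

*Proof.* If $j\in S_{b,1}$, every unit of $G_j$ has second label 1, so none belongs to $S_{b,2}$. If $i\in I_b$, no unit of $G_i$ has first label $b$.

By symmetry, $b(i)$ is uniform. Thus in both cases the $\gamma_j$ are bounded and have mean one. Moreover, $\gamma_j$ and $\gamma_{j'}$ are independent when $G_j\cap G_{j'}=\emptyset$, which excludes at most $\Delta^2$ values of $j'$ for each $j$. Expanding the square proves the bound. ∎

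**Lemma S2 (Uniform accuracy over $\mathcal A$).** *Let $\omega$ be bounded by $C$ and vanish outside $B_n$. Suppose it is determined by the labels and by the data of units that are neither in nor adjacent to $S_{b,\ell}$. Then*

$$
\sup_{a\in\mathcal A}\Big|\mathbb P_\ell\{(\omega a)(T)\,Y\}-\int\omega\,a\,m\,p\,d\nu\Big|=O_P(n^{-1/2}\log^Cn).
$$

*The same bound holds with $Y$ and $m$ replaced by $1$, and then also with $(T,p)$ replaced by $(T^d,p^d)$.*

*Proof.* Let $K(z)$ be the matrix with entries $\mathbb E[e_k(U)e_{k'}(U')\mid s(U,U')=z]$, over admissible frequencies. For functions $u,u'$ of unit norm, Cauchy–Schwarz and Assumption 4 give

$$
\big|\mathbb E[u(U)u'(U')\mid z]\big|\le \mathbb E[u(U)^2\mid z]^{1/2}\,\mathbb E[u'(U')^2\mid z]^{1/2}\le\kappa(z)^{1/2}.
$$

Thus $\|K(z)\|_{\rm op}^2\le\kappa(z)$. Let $N(v,z)$ be block diagonal, with blocks $e_k(v)K(z)$ for $|k|_\infty<R$. Then $\|N\|^2_{\rm op}\le2^{q_0}\kappa$, and $N$ has at most $R^q$ rows and columns. For every finite signed measure $\lambda$,

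$$
\sup_{a\in\mathcal A}\Big|\int a\,d\lambda\Big|=\Big\|\int N\,d\lambda\Big\|_{\rm op}.
$$

Condition on the labels and on the data that determine $\omega$. By Assumption 1, the law of the data in $S_{b,\ell}$ is unchanged. Color the dependency graph with $\Delta$ colors. Within a color, the matrices $n^{-1}w_jY_j(\omega N)(T_j)$ are independent. By (S1), each has second moment at most $Cn^{-2}\log^{M+1}n$.

Apply (S2) to the centered matrices of each color, noting that $\log R^q\le C\log^2n$. The supremum over $\mathcal A$ of the deviation from the conditional mean then has expectation at most $Cn^{-1/2}\log^Cn$.

The conditional mean is $\int\omega\,a\,m\,(n^{-1}\sum_j\gamma_jp_j)\,d\nu$. Since $\|a\|\le1$, Lemma S1 shows that it differs from $\int\omega\,a\,m\,p\,d\nu$ by $O_P(n^{-1/2})$, uniformly in $a$. The other cases are identical. ∎

## S2 Estimating the summary densities

For a function $u$ on a cube, let $u_{[R]}$ be its projection onto the frequencies $|k|_\infty<R$. Put $p^\circ=\Pi\pi_{[R]}$. Every statement in this section also holds with superscript $d$.

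**Lemma S3 (Pilot).** *For large $n$, $\|p-p^\circ\|\le1/n$. With probability tending to one, $p^\circ\in\tilde p+\rho\mathcal H$.*

*Proof.* Let $|h|_1$ be the sum of the absolute cosine coefficients of $h$. Put $\theta=\min(\alpha,\beta-q_0/2)>0$, or $\theta=\alpha$ if $q_0=0$. For $J\ge1$, Cauchy–Schwarz and the definition of the Sobolev norms give

$$
|h|_1\le C\|h\|_\beta,\qquad |h-h_{[J]}|_1\le CJ^{-\theta}\|h\|_\beta,\qquad \|f-f_{[J]}\|_{L^2}\le J^{-\theta}\|f\|_\alpha,
$$

and the last bound also holds for $g$.

By Assumption 3, $\pi$ is an average of products $h\otimes f\otimes g$. Replacing one factor at a time yields $\|\pi-\pi_{[R]}\|_{L^2}\le CR^{-\theta}$. This proves the first claim.

For admissible $h,f,g$, the definition of $\mathcal H$ gives

$$
\Pi(h\otimes f\otimes g)\in|h|_1\|f\|_{L^2}\|g\|_{L^2}\,\mathcal H .
$$

Write $h_{[R]}\otimes f_{[R]}\otimes g_{[R]}-h_{[R_0]}\otimes f_{[R_0]}\otimes g_{[R_0]}$ as three such products, again replacing one factor at a time, and average. Since $\mathcal H$ is compact, convex and symmetric,

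$$
\Pi(\pi_{[R]}-\pi_{[R_0]})\in CR_0^{-\theta}\,\mathcal H .
$$

The pilot estimates at most $n^{1/4}$ coefficients. Each estimate is unbiased and has variance at most $C/n$, by the independence argument in Lemma S1. Each corresponding function $\Pi e_k$ belongs to $\mathcal A$. Hence

$$
\tilde p-\Pi\pi_{[R_0]}\in O_P(n^{-1/4})\,\mathcal H .
$$

Both radii are bounded by negative powers of $n$, and so are $o_P(\rho)$. ∎

Define the density errors $\eta=(p-\hat p)1_{B_n}$ and $\eta^d=(p^d-\hat p^d)1_{B_n}$, and put

$$
\mathcal E=\|\eta\|^2+\|\eta^d\|^2+\nu(B\setminus\hat B).
$$

**Lemma S4.** *With probability tending to one, $p^\circ-\hat p\in2\rho\mathcal H$. Moreover, $\mathcal E=o_P(\rho^{1/2}n^{-1/2})$ and $\|\hat r-r\|^2\le C\mathcal E$.*

*Proof.* On the event of Lemma S3, both $p^\circ$ and $\hat p$ belong to $\tilde p+\rho\mathcal H$, which proves the first claim. Comparing the least-squares criterion at these two points gives

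$$
\|\eta\|^2\le\|p-p^\circ\|^2+2\Big[\mathbb P_1\big\{1_{B_n}(\hat p-p^\circ)(T)\big\}-\int_{B_n}(\hat p-p^\circ)\,p\,d\nu\Big].
$$

By Lemma S2 with $\omega=1_{B_n}$, the right side is $O_P(\rho\,n^{-1/2}\log^Cn)$. The same argument bounds $\|\eta^d\|^2$.

At a point of $B_n\setminus\hat B$, Assumption 2 forces $|\eta|\ge1/(2M)$ or $|\eta^d|\ge M$. Chebyshev's inequality and (S1) therefore give

$$
\nu(B\setminus\hat B)\le C(\|\eta\|^2+\|\eta^d\|^2)+Mn^{-1}\log^Mn .
$$

Since $\rho^{1/2}\log^Cn\to0$, the bound on $\mathcal E$ follows.

Finally, $\hat p^d=\hat r\hat p$ on $\hat B$, so

$$
p^d-\hat r\,p=\eta^d-\hat r\,\eta\qquad\text{on }\hat B. \tag{S3}
$$

Dividing by $p\ge1/M$, and using $|\hat r|\le4M^2$ and $r\le M^2$, proves the last claim. ∎

## S3 Proofs of Theorem 1 and Proposition 1

The following lemma replaces the product-rate condition. Define the bias under the pooled law,

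$$
\mathcal B=\int\big[(\hat m-m1_B)\,p^d+\hat r\,(m-\hat m)\,p\big]\,d\nu .
$$

**Lemma S5.** *We have $\mathcal B=O_P(\rho^{1/2}n^{-1/2})$. With probability tending to one, $\|\hat m-m1_B\|\le\delta_n+C\mathcal E^{1/2}$.*

*Proof.* Let $m^*=1_{\hat B}\,m\,p/\hat p$. Then $|m^*|\le2M^2$, and

$$
m^*-m=m\,\eta/\hat p\qquad\text{on }\hat B. \tag{S4}
$$

The functions $1_{\hat B}/\hat p$ and $1_{\hat B}\,\hat r/\hat p$ are bounded. They are determined by the labels and the data in $S_{b,1}$, so Lemma S2 applies to them with $\ell=2$. It shows that the left side of (3), at $\mu=m^*$, is uniformly $O_P(n^{-1/2}\log^Cn)=o_P(\tau)$. Hence $m^*\in\mathcal C$ with probability tending to one.

Work on this event and on those of Lemma S4. Projection onto $\mathcal C$ gives $\|\hat m-m^*\|\le\|\tilde m1_B-m^*\|$. By (S4), $\|m^*-m1_B\|\le C\mathcal E^{1/2}$. Together these prove the second claim.

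Both $\hat m$ and $m^*$ satisfy (3). By linearity,

$$
\Big|\int\omega\,a\,(\hat m-m^*)\,d\nu\Big|\le2\tau\qquad\text{for all }a\in\mathcal H,\ \omega\in\{1,\hat r\}. \tag{S5}
$$

Since $\hat m$ and $\hat r$ vanish outside $\hat B$, equation (S3) gives

$$
\mathcal B=\int_{\hat B}(\hat m-m^*)(\eta^d-\hat r\eta)\,d\nu
+\int_{\hat B}(m^*-m)(\eta^d-\hat r\eta)\,d\nu
-\int_{B\setminus\hat B}m\,p^d\,d\nu .
$$

By Lemmas S3 and S4, each of $\eta$ and $\eta^d$ agrees on $\hat B$ with an element of $2\rho\mathcal H$, up to an error of norm at most $1/n$. Thus (S5) bounds the first integral in absolute value by $8\rho\tau+C/n$. By (S4) and Cauchy–Schwarz, the second is at most $C\mathcal E$ in absolute value, as is the third. Since $\rho\tau=\rho^{1/2}n^{-1/2}$, the first claim follows. ∎

**Proof of Theorem 1.** Condition on the labels and on the data of the units with $c_j=b$. By Lemma S1, this fixes $\hat m$ and $\hat r$ and leaves the law of the data in $I_b$ unchanged. Denote the conditional expectation by $\mathbb E_b$, and put

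$$
u_1=\hat m-m1_B,\qquad u_2=\hat r\,(m-\hat m).
$$

Note that $\|u_2\|\le C\|u_1\|$. For $i\in I_b$,

$$
\mathbb E_b(\hat\phi_i-\phi_i)=\int(u_1p_i^d+u_2p_i)\,d\nu .
$$

Summing over $I_b$ and applying Lemma S1 with Cauchy–Schwarz gives

$$
\frac1n\sum_{i\in I_b}\mathbb E_b(\hat\phi_i-\phi_i)=\frac{\mathcal B}{\Delta+1}+\|u_1\|\,O_P(n^{-1/2}).
$$

All nuisances are bounded and $p_i,p_i^d\le M$, so

$$
\mathbb E_b(\hat\phi_i-\phi_i)^2\le C\big(\|u_1\|^2+\|\hat r-r\|^2\big). \tag{S6}
$$

Each summand is correlated with at most $\Delta$ summands. The conditional variance of $n^{-1}\sum_{i\in I_b}(\hat\phi_i-\phi_i)$ is therefore at most $C/n$ times the right side of (S6). Conditional Chebyshev and Lemmas S4 and S5 give

$$
\frac1n\sum_{i\in I_b}(\hat\phi_i-\phi_i)=(\rho^{1/2}+\delta_n)\,O_P(n^{-1/2}).
$$

Sum over the $\Delta+1$ folds and use $n^{-1}\sum_i\mathbb E\phi_i=\psi_n$ to obtain (4).

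Part (a) follows because $\delta_n\le2$ and $\sigma_n^2\le C$. For (b), we use Theorem 3.6 of Ross (2011). It implies that a standardized sum of $n$ uniformly bounded variables, with a dependency graph of bounded degree and variance at least $cn$, is within $O(n^{-1/2})$ of $N(0,1)$ in Wasserstein distance. ∎

**Proof of Proposition 1.** By (S6), $n^{-1}\sum_i(\hat\phi_i-\phi_i)^2=o_P(1)$. All terms are bounded and $|G_i|\le\Delta$. We may therefore replace $(\hat\phi_i,\hat\psi_n)$ by $(\phi_i,\psi_n)$ in both estimators at a cost of $o_P(1)$. The resulting averages have variance $O(1/n)$, by local dependence, so it suffices to consider their means.

For $\hat\sigma_+^2$, use $\operatorname{Cov}(\phi_i,\phi_j)\le\{\operatorname{Var}\phi_i+\operatorname{Var}\phi_j\}/2$ and $\operatorname{Var}\phi_i\le\mathbb E(\phi_i-\psi_n)^2$. The mean is at least $\sigma_n^2$.

If the $T_i^d$ are identically distributed, then $\mathbb E\phi_i=\mathbb E(1_Bm)(T_i^d)=\psi_n$ for every $i$. The mean corresponding to $\hat\sigma_n^2$ is then exactly $\sigma_n^2$. ∎

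## S4 Proof of Theorem 2

In (a) and (c), outcomes take values $\pm1$ and are conditionally independent with mean $m(T_i)$. Write $x^d=(1-a,l)$ for $x=(a,l)$. Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, which is subadditive over products and satisfies $\mathrm{TV}\le H$.

**Part (a).** We use a perturbation scheme of the kind in Robins et al. (2009). Divide $\{a<1/2\}$ into $h^{-D}/2$ cubes $Q_c$ of side $h$, where $1/h$ is even. Let $Q_c'$ be the image of $Q_c$ under the policy.

Fix a nonzero smooth function $\chi$, compactly supported in $(0,1)^D$, with $|\chi|\le1$ and $\int\chi=0$. Let $\chi_c$ be its translated and dilated copy on $Q_c$. For independent uniform signs $\sigma_c$, let the $X_j$ be i.i.d. with density $f_\sigma$, and let the regression be $m_\sigma^\pm$, where

$$
f_\sigma=1+\epsilon\sum_c\sigma_c\chi_c,\qquad m^\pm_\sigma(x)=\pm\tfrac12\sum_c\sigma_c\chi_c(x^d),\qquad \epsilon=c_0h^\beta .
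$$

The regression depends only on $V_i=X_i$.

Interpolation between integer Sobolev norms gives $\|f_\sigma\|_\beta\le1+Cc_0$, and the same holds after the policy. The norm of a tensor product is at most the product of the norms. Assumptions 2 and 3 therefore hold for small $c_0$. For every $\sigma$,

$$
\psi_n=\pm\frac\epsilon4\int\chi^2 .
$$

Let $P_\pm$ be the two mixtures over $\sigma$. The cube memberships of the observations have the same law under all parameters. Condition on them, and let $n_c$ and $n_c'$ be the counts in $Q_c$ and $Q_c'$. Different pairs of cubes are then independent. Define $S,E,S',E'$ by

$$
S\pm E=\prod_{X_j\in Q_c}\{1\pm\epsilon\chi_c(X_j)\},\qquad
S'\pm E'=\prod_{X_j\in Q_c'}\{1\pm Y_j\chi_c(X_j^d)/2\}.
$$

Relative to uniform data, the two mixture densities for pair $c$ are $SS'\pm EE'$. We use the elementary inequalities

$$
\frac{(u-v)^2}{2(u+v)}\le(\sqrt u-\sqrt v)^2\le\frac{(u-v)^2}{u+v}.
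$$

With subadditivity, they give $\int E^2/S\le2n_c\epsilon^2$ and $\int E'^2/S'\le n_c'/2$. They also bound the squared Hellinger distance for pair $c$ by

$$
2\int\frac{E^2}{S}\int\frac{E'^2}{S'}\le2n_cn_c'\epsilon^2 .
$$

Since $\mathbb E\,n_cn_c'\le n^2h^{2D}$, summing over $c$ yields $H^2(P_+,P_-)\le c_0^2n^2h^{2\beta+D}$.

Choose $h\asymp n^{-2/(2\beta+D)}$ with $n^2h^{2\beta+D}\le1$, and take $c_0\le1/2$. Then $\mathrm{TV}(P_+,P_-)\le1/2$. Any estimator therefore errs by at least $(\epsilon/4)\int\chi^2$ with probability at least $1/4$ under one of the mixtures. ∎

**Part (b).** Take independent pairs and set $Y_i=0$. Let

$$
J=\lceil n^{1/(2D+4\alpha)}\rceil,\qquad \Lambda=\{1,\dots,J\}^D,\qquad t=c_0J^{-\alpha},
$$

and fix $\sigma\in\{\pm1\}^\Lambda$. For each pair, draw a latent frequency $k$ uniformly from $\Lambda$ and a latent uniform phase $\vartheta$. Given these, draw its two vectors independently from the densities

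$$
1+t\cos(2\pi k\cdot x+\vartheta),\qquad 1+t\sigma_k\cos(2\pi k\cdot y-\vartheta).
$$

Interpolation between orders 0 and 1 bounds their $\alpha$-norms by $1+Cc_0$, before and after the policy. Thus Assumption 3 holds.

The joint density of a pair is $p_\sigma(x+y)$, where

$$
p_\sigma(z)=1+\epsilon\sum_{k\in\Lambda}\sigma_k\cos(2\pi k\cdot z),\qquad \epsilon=\frac{t^2}{2J^D}\asymp c_0^2\,n^{-1/2}.
$$

It is within $c_0^2/2$ of one, and $p_\sigma$ is the $\nu$-density of the summary. The post-policy density $p_\sigma^d$ is obtained by negating the first coordinate of each frequency.

Under $\nu$, the vector $z\bmod1$ is uniform. Because $D\ge2$, all these cosines are orthogonal. For two sign vectors, put $\Gamma=p_\sigma-p_{\sigma'}$ and $\Gamma^d=p^d_\sigma-p^d_{\sigma'}$. Then

$$
r_\sigma-r_{\sigma'}=\frac{\Gamma^d-r_{\sigma'}\Gamma}{p_\sigma},\qquad \|\Gamma^d-\Gamma\|=\sqrt2\,\|\Gamma\| .
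$$

For small $c_0$, the functions $r_{\sigma'}$ and $p_\sigma$ are uniformly close to one. Hence $\|r_\sigma-r_{\sigma'}\|^2$ is at least a constant times $\epsilon^2$ times the Hamming distance between $\sigma$ and $\sigma'$.

Changing one sign changes the law of the data by Kullback–Leibler divergence at most $Cn\epsilon^2\le Cc_0^4$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that, when this divergence is bounded, every estimator of $\sigma$ has worst-case expected Hamming error at least a constant times $|\Lambda|$. The squared risk for $r$ is therefore at least a constant times

$$
J^D\epsilon^2\asymp n^{-(D+4\alpha)/(2D+4\alpha)}. \qquad\blacksquare
$$

**Part (c).** For a positive integer $k$, take i.i.d. vectors and a regression given by

$$
f_k(a,l)=1+\tfrac12\,1\{a>\tfrac12\}\cos(2\pi kl),\qquad m_k^\pm(z)=\pm1\{z_1\le1\}\cos(2\pi kz_2).
$$

All assumptions hold with $\alpha=0$. Direct integration gives

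$$
\psi_n=\pm\,\mathbb E\big[1\{A_1+A_2\ge1\}\cos\{2\pi k(L_1+L_2)\}\big]=\pm\tfrac1{64}.
$$

Put $\vartheta_j=2\pi kL_j$, $u_j=1\{A_j>1/2\}$ and $v=1\{A_1+A_2\le1\}$. The likelihood of one pair, relative to uniform data, is

$$
\prod_{j=1}^2\big(1+\tfrac12u_j\cos\vartheta_j\big)\big\{1\pm Y_j\,v\cos(\vartheta_1+\vartheta_2)\big\}.
$$

Average the full likelihood over $k=1,\dots,k_0$, and let $k_0\to\infty$ with $n$ fixed. By Weyl's equidistribution theorem, for almost every $(L_1,\dots,L_n)$ this average converges to the average over independent uniform phases $\vartheta_j$. The limit factors over pairs.

In each factor, the only term that depends on the sign is $\pm(Y_1+Y_2)\,v\,u_1u_2/16$. It vanishes because $vu_1u_2=0$. By dominated convergence, the total variation distance between the two mixtures tends to zero. Their targets are $\pm1/64$, which proves the claim. ∎

## S5 Weighted sums satisfy Assumption 4

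Let $s=\sum_{j=1}^K\lambda_jx_j$ with fixed $\lambda_j>0$, and let the blocks contain $K_1,K_2\ge1$ neighbors.

First take $D=1$, and let $\zeta$ be the distance from $z$ to the nearer endpoint of the range of $s$. Under uniform inputs, the density of $s$ is of exact order $\zeta^{K-1}$. It is a monomial near each endpoint, and it is continuous and positive in between.

With the first block fixed, the density of $s$ is at most $C\zeta^{K_2-1}$. By Bayes' rule, we may take $\kappa_1=C\zeta^{-K_1}$, and likewise $\kappa_2=C\zeta^{-K_2}$. Since $\nu(\zeta\le u)\le Cu^K$, it follows that $\nu(\kappa>x)\le C/x$.

For general $D$, the coordinates are independent under the reference law. Thus $\kappa$ is a product of $D$ independent variables with such tails, and $\log\kappa$ is stochastically dominated by a constant plus a $\mathrm{Gamma}(D,1)$ variable. Hence $\nu(\kappa>x)\le C(\log x)^{D-1}/x$ for $x\ge e$. ∎
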